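\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\bv}[1]{\mathbf{#1}}
\newcommand{\bSigma}{\mathbf{\Sigma}}
\newcommand{\bPhi}{\mathbf{\Phi}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dep}{dep}

\title{Near-Optimal Estimation of Shortest Path Covariance Matrices of Small Effective Rank}
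\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of a covariance matrix $\bSigma$ whose entries are a function of shortest path distance in a known graph of diameter $D$, and whose effective rank $\Tr(\bSigma)/\norm{\bSigma}_2$ is at most $r$. Maity and Musco achieve spectral norm error $\epsilon\norm{\bSigma}_2$ by reading a sparse ruler of $O(\sqrt D)$ entries from each of $O(r^2\log D/\epsilon^2)$ Gaussian samples. We determine how far both bounds can be improved.

Suppose that $r/\epsilon^2\le D^{0.49}$. We construct a tree on which $\Omega(r\log D/\epsilon^2)$ entries must be read even with infinitely many samples, and a tree on which $\Omega(r/\epsilon^2)$ samples are needed even if every entry is read. We also show that, on every graph, one algorithm meets both bounds at once: the second up to a constant, and the first up to a factor $O(\log^2(r/\epsilon))$. It reads uniformly random nodes and solves a semidefinite program. The true dependence of the number of entries on the diameter is thus $\log D$, exponentially below the size of any ruler. Once $r/\epsilon^2$ reaches $\sqrt D$, our lower bound shows that the size of a sparse ruler is optimal up to a factor $O(\log D)$.
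\end{abstract}

\section{Introduction}

The number of samples needed to estimate a covariance matrix $\bSigma\in\R^{d\times d}$ is often far smaller than the dimension. If the data are Gaussian and the \emph{effective rank} $\Tr(\bSigma)/\norm{\bSigma}_2$ is at most $r$, then the empirical covariance of $O(r/\epsilon^2)$ samples has spectral norm error $\epsilon\norm{\bSigma}_2$ \cite{KL}. However, this estimator reads all $d$ entries of every sample. When each entry requires its own sensor, we would like to use structure in $\bSigma$ to read only a few of them.

\subsection{Covariance Estimation from Few Entries}

Following \cite{ELMM,MM}, we call the number of samples the \emph{vector sample complexity} (VSC), and the size of the fixed set of entries read from each sample the \emph{entry sample complexity} (ESC).

These measures are best understood for Toeplitz matrices. A \emph{sparse ruler}, which is a set of $O(\sqrt d)$ indices realizing every difference, suffices for all such matrices. Eldar, Li, Musco and Musco \cite{ELMM} go below $\sqrt d$ for matrices close to low rank. For effective rank $r$, their Theorem 2.10, applied with rank parameter $\Theta(r^2/\epsilon^2)$, gives ESC $\tilde O(r^4/\epsilon^4)$ and VSC $\tilde O(r^2/\epsilon^2)$ in exponential time. Musco and Sheth \cite{MS} obtain sublinear time, with complexities polynomial in the rank parameter, $1/\epsilon$ and $\log d$. For Toeplitz matrices of exactly low rank there are further options, such as Prony's method \cite{ELMM} and ultra-sparse rulers \cite{LLMM}. All of these results use the decomposition of a Toeplitz covariance into positive semidefinite sinusoidal terms of rank at most two. General graphs admit no such decomposition.

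\subsection{Shortest Path Covariance Matrices}

Maity and Musco \cite{MM} introduced the following model, in which Toeplitz matrices correspond to the path graph.

\begin{definition}[Shortest Path Covariance Matrices]\label{def:class}
Let $G=(V,E)$ be a connected unweighted graph with $d$ nodes and diameter $D\ge1$. For $\bv a=(a_0,\dots,a_D)$, define $\bSigma(\bv a)\in\R^{V\times V}$ by $\bSigma(\bv a)_{u,v}=a_{\dist(u,v)}$. Let $\cC_G$ be the cone of positive semidefinite matrices of this form, and let
\[
\cC_G(r)=\{\bSigma\in\cC_G:\ \Tr(\bSigma)\le r\norm{\bSigma}_2\}.
\]
\end{definition}

By placing a sparse ruler along a shortest path of length $D$, they estimate every $\bSigma\in\cC_G(r)$ with ESC $O(\sqrt D)$ and VSC $O(r^2\log D/\epsilon^2)$. This is their near low-rank bound \cite[Theorem 8]{MM}, whose parameter $\tilde r$ is our $r$. It contains their bound for matrices of rank $r$.

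Their evidence of optimality does not cover small $r$. Their VSC lower bound uses matrices of effective rank about $d$. Their argument for the ESC is that $o(\sqrt D)$ nodes miss most distances, which leaves open whether the missed covariances can be inferred well enough from the others.

\subsection{Our Contributions}

We determine both complexities for $\cC_G(r)$, the VSC up to a constant and the ESC up to logarithmic factors in $r/\epsilon$. Our lower bounds are as follows.

\begin{theorem}[Lower Bounds -- Informal]\label{thm:introlower}
Let $r\ge2$, let $\epsilon$ be sufficiently small, and let $r/\epsilon^2\le D^{0.49}$. There is a tree of diameter $D$ on which error $\epsilon\norm{\bSigma}_2$ over $\cC_G(r)$ requires ESC $\Omega(r\log D/\epsilon^2)$, however many samples are drawn. There is also a tree of diameter $D$ on which it requires VSC $\Omega(r/\epsilon^2)$, however many entries are read.
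\end{theorem}

Each bound leaves the other resource unlimited. Nevertheless, they can essentially be attained together.

\begin{theorem}[Upper Bound -- Informal]\label{thm:introupper}
On every graph of diameter $D$, a semidefinite program estimates any $\bSigma\in\cC_G(r)$ to error $\epsilon\norm{\bSigma}_2$ with good probability, using
\[
\text{ESC }\ O\Big(\frac r{\epsilon^2}\,\log\frac{Dr}{\epsilon}\,\log^2\frac r\epsilon\Big)
\qquad\text{and}\qquad
\text{VSC }\ O\Big(\frac r{\epsilon^2}\Big).
\]
The entries read are chosen uniformly at random.
\end{theorem}

For fixed $r\ge 2$ and fixed small $\epsilon$, the worst-case ESC is therefore $\Theta(\log D)$. The nodes read realize only $O(\log^2D)$ of the $D+1$ distances, yet the VSC is the same as if all $d$ entries were read. Theorem \ref{thm:introupper} also improves the effective rank bound of \cite{ELMM} on the path itself, where it lowers the ESC from $\tilde O(r^4/\epsilon^4)$ to $\tilde O(r/\epsilon^2)$.

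The full form of our lower bound covers the remaining parameters. The worst-case ESC is always
\[
\min\big\{\sqrt D,\ (r/\epsilon^2)\log D\big\}
\]
up to factors polylogarithmic in $r/\epsilon$ (Corollary \ref{cor:all}). So one of two designs, a sparse ruler or a random set, is always nearly optimal in the worst case.

\subsection{Our Techniques}

For one fixed matrix with constant diagonal and small effective rank, uniform sampling is known to preserve the large eigendirections \cite{RV}. To fill in unseen entries, we need one sample that does this for \emph{all} matrices in $\cC_G$. We therefore study the vectors $\bv f$ with $\bv f\bv f^T\preceq\bv K$ for some $\bv K\in\cC_G$ of diagonal at most one. This class is a union of reproducing kernel unit balls. As in the work of Ying and Campbell on kernel learning \cite{YC} (see also \cite{CMR}), its size is controlled by quadratic forms in random signs. Here only $O(D)$ forms matter, because every $\bv K\in\cC_G$ is a mixture of the matrices $\cos(\theta\dist(u,v))$. These matrices can be indefinite and of high rank, but we use only that their entries are bounded. We obtain covering numbers by the splitting argument of online learning \cite{Lit,RST}, and then sum over scales in the spirit of \cite{SST,HR}.

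For the entry lower bound, we attach clusters of leaves at random positions along a path and hide signs in the covariances between clusters. A Riesz product \cite{Zyg} hides $\Theta(\log D)$ signs of constant size in a positive definite sequence. Such a sequence need not remain positive definite once the leaves are attached, and we repair this by stretching it and adding a short-range term. Each observed covariance reveals at most two parities of the signs. We show that all the parities visible to $k$ nodes span only $O(k)$ dimensions, although the nodes form $k^2$ pairs. This step extends a counting argument of Erd\H{o}s and Newman on additive bases \cite{EN}.

\section{Background and Problem Formulation}

We first fix notation, list the published results that we use, and specify the estimation model.

\subsection{Notation and Technical Tools}

We write $\norm{\cdot}_2$ and $\norm{\cdot}_F$ for the spectral and Frobenius norms, $\preceq$ for the semidefinite order, $\bv J$ for the all ones matrix, and $\bv e_i$ for standard basis vectors. Logarithms are natural unless a base is shown, and $[m]=\{1,\dots,m\}$. For a list $S=(u_1,\dots,u_k)$ of nodes, possibly with repetitions, $\bv x_S=(\bv x_{u_i})_i$ and $\bSigma_S=(\bSigma_{u_i,u_j})_{i,j}$. All implied constants are absolute, and we do not try to optimize them.

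\begin{fact}[Carath\'eodory--Toeplitz \cite{GS}]\label{fact:ct}
If the real matrix $(a_{|i-j|})_{i,j=0}^D$ is positive semidefinite, then there is a nonnegative measure $\nu$ on $[0,\pi]$ with $a_s=\int\cos(s\theta)\,d\nu(\theta)$ for $0\le s\le D$. Conversely, every Toeplitz matrix formed from the Fourier coefficients of a nonnegative function is positive semidefinite.
\end{fact}

\begin{fact}[Bernstein's Inequality \cite{Zyg}]\label{fact:bern}
A trigonometric polynomial $p$ of degree at most $D$ satisfies $\norm{p'}_\infty\le D\norm p_\infty$.
\end{fact}

\begin{fact}[Azuma--Hoeffding, Maximal Form \cite{Hoe}]\label{fact:azuma}
A martingale that starts at $0$ and takes at most $T$ steps, each bounded by $B$ in absolute value, ever exceeds $B\sqrt{2T\Lambda}$ with probability at most $e^{-\Lambda}$.
\end{fact}

\begin{fact}[Koltchinskii--Lounici \cite{KL}]\label{fact:kl}
Let $\hat{\bv K}$ be the empirical covariance of $n$ independent samples from $\mathcal N(\bv 0,\bv K)$. For $t\ge1$, with probability at least $1-e^{-t}$,
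\[
\norm{\hat{\bv K}-\bv K}_2=O\bigg(\sqrt{\frac{\norm{\bv K}_2(\Tr\bv K+t\norm{\bv K}_2)}n}+\frac{\Tr\bv K+t\norm{\bv K}_2}n\bigg).
\]
In particular, if $\norm{\bv K}_2\le\mu$, $\Tr\bv K\le r\mu$ and $\eta\le1$, then $n=O((r+t)/\eta^2)$ samples give error at most $\eta\mu$.
\end{fact}

\begin{fact}[Assouad's Lemma {\cite[Theorem 2.12]{Tsy}}]\label{fact:assouad}
Let $P_\sigma$, $\sigma\in\{\pm1\}^m$, be distributions with $KL(P_\sigma\|P_{\sigma'})\le\kappa$ whenever $\sigma,\sigma'$ differ in one coordinate. For every estimator $\hat\sigma$ there is a $\sigma$ under which the expected number of wrong coordinates is at least $\frac m2(1-\sqrt{\kappa/2})$.
\end{fact}

\subsection{Estimation with Small Effective Rank}

An algorithm knows $G$, $r$ and $\epsilon$. Before seeing any data it chooses a list $S$ of $k$ nodes, possibly at random. It then observes $\bv x^{(1)}_S,\dots,\bv x^{(n)}_S$, where the $\bv x^{(l)}\sim\mathcal N(\bv 0,\bSigma)$ are independent, and it outputs $\tilde\bSigma$. Its ESC is $k$ and its VSC is $n$. It \emph{succeeds} if
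\begin{equation}\label{eq:goal}
\norm{\tilde\bSigma-\bSigma}_2\le\epsilon\norm{\bSigma}_2 .
\end{equation}

\section{Main Results}\label{sec:upper}

This section proves Theorem \ref{thm:introupper}. We begin with the property of a random set of nodes that takes the place of being a ruler.

\subsection{Representative Sets on Graphs}

Let
\[
\cF=\{\bv f\in\R^V:\ \bv f\bv f^T\preceq\bv K\text{ for some }\bv K\in\cC_G\text{ with diagonal at most }1\}.
\]
We write $f(u)$ for the entries of $\bv f\in\cF$, which lie in $[-1,1]$. Put $\norm{\bv f}_V^2=\frac1d\sum_{u\in V}f(u)^2$ and $\norm{\bv f}_S^2=\frac1k\sum_{i=1}^kf(u_i)^2$.

\begin{definition}
A list $S$ is \emph{$\tau$-representative} if every $\bv f\in\cF$ satisfies
\[
\norm{\bv f}_V^2\le600\big(\norm{\bv f}_S^2+\tau\big)\qquad\text{and}\qquad\norm{\bv f}_S^2\le600\big(\norm{\bv f}_V^2+\tau\big).
\]
\end{definition}

\begin{proposition}\label{prop:rep}
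Let $0<\tau\le1/16$ and $0<\delta\le1/2$. A list of $k$ independent uniform nodes is $\tau$-representative with probability at least $1-\delta$, provided that
\begin{equation}\label{eq:k}
\tau k\ge100\log(60kD)\log^2(1/\tau)+\log(2/\delta).
\end{equation}
This holds for some $k=O\big(\tau^{-1}(\log(D/\tau)\log^2(1/\tau)+\log(1/\delta))\big)$.
\end{proposition}

The proof needs two lemmas. Fix $\gamma\in(0,1]$ and a set $U$ of at most $m$ nodes, and let $\Lambda=\log(30mD)$. A \emph{decision tree of depth $T$} specifies, for each $i\in[T]$, a node $u_i\in U$ and a threshold $c_i\in[-1,1]$ as functions of signs $\xi_1,\dots,\xi_{i-1}$. A nonempty class $\cH\subseteq\cF$ \emph{shatters} the tree if for every $\xi\in\{\pm1\}^T$ some $\bv f\in\cH$ has
\[
\xi_i\big(f(u_i)-c_i\big)\ge\gamma/2\qquad\text{for all }i\in[T].
\]
Let $\dep(\cH)\ge0$ be the largest depth of a tree shattered by $\cH$. This is the sequential fat-shattering dimension of \cite{RST}.

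\begin{lemma}\label{lem:depth}
$\dep(\cF)\le100\Lambda/\gamma^2$.
\end{lemma}

\begin{proof}
Let $\bv M_\theta$ be the matrix with entries $\cos(\theta\dist(u,v))$. The restriction of $\bv K=\bSigma(\bv a)\in\cC_G$ to a shortest path of length $D$ is $(a_{|i-j|})_{i,j=0}^D$. So Fact \ref{fact:ct} gives $\bv K=\int\bv M_\theta\,d\nu(\theta)$, where $\nu$ has mass $a_0$.

For $\bv y\in\R^V$, the function $\theta\mapsto\bv y^T\bv M_\theta\bv y$ is an even trigonometric polynomial of degree at most $D$. Every point of $[0,\pi]$ is within $\pi/(8D)$ of the grid $\Theta=\{\pi j/(4D):0\le j\le4D\}$, which has at most $5D$ points. By Fact \ref{fact:bern}, the supremum norm of the polynomial is at most twice its largest absolute value on $\Theta$. Hence
\begin{equation}\label{eq:dual}
\langle\bv f,\bv y\rangle^2\le2\max_{\theta\in\Theta}|\bv y^T\bv M_\theta\bv y|\qquad\text{for all }\bv f\in\cF,\ \bv y\in\R^V.
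\end{equation}

Take a shattered tree of depth $T\ge1$, let $\xi$ be uniformly random, and put $\bv y=\sum_i\xi_i\bv e_{u_i}$. Then
\[
\bv y^T\bv M_\theta\bv y=T+2\sum_{i=1}^T\xi_iZ_i(u_i,\theta),\qquad\text{where}\quad Z_i(u,\theta)=\sum_{j<i}\xi_j\cos\big(\theta\dist(u,u_j)\big).
\]
Let $B=\sqrt{2T\Lambda}$, and let $[z]_B$ be the point of $[-B,B]$ nearest to $z$. For fixed $u\in U$ and $\theta\in\Theta$, each of the inequalities
\[
\max_i|Z_i(u,\theta)|\le B,\qquad\Big|\sum_i\xi_i[Z_i(u_i,\theta)]_B\Big|\le B^2,\qquad\Big|\sum_i\xi_ic_i\Big|\le B
\]
concerns a martingale, and fails with probability at most $2e^{-\Lambda}$ by Fact \ref{fact:azuma}. There are at most $5mD+5D+1\le11mD$ inequalities, so some $\xi$ satisfies all of them.

For this $\xi$ the truncation has no effect, so $|\bv y^T\bv M_\theta\bv y|\le T+2B^2\le5T\Lambda$ on $\Theta$. Let $\bv f$ be the vector that shattering provides for $\xi$. By \eqref{eq:dual},
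\[
T\gamma/2\le\langle\bv f,\bv y\rangle-\sum_i\xi_ic_i\le\sqrt{10T\Lambda}+\sqrt{2T\Lambda}\le5\sqrt{T\Lambda}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:cover}
For any $\tau\in(0,1]$, the class $\cF$ can be partitioned into $N_\gamma$ parts so that two vectors in the same part differ by at most $2\gamma$ at each node of $U$, and
\[
\log N_\gamma\le\frac{100\Lambda\log(1/\tau)}{\gamma^2}+\frac{3\tau m}\gamma .
\]
\end{lemma}

\begin{proof}
Cover $[-1,1]$ by at most $3/\gamma$ consecutive half-open intervals of length $\gamma$. Start with the single part $\cF$ and process the nodes $u\in U$ in turn. At node $u$, split each current part $\cH$ into nonempty classes according to the interval containing $f(u)$.

Two classes from nonadjacent intervals cannot both have depth $\dep(\cH)$. Otherwise we could join their trees under a root that queries $u$, with the threshold in the middle of the gap, and $\cH$ would shatter a deeper tree. So at most two classes keep the full depth, and if there are two then they are adjacent. We merge them. Now $f(u)$ varies by at most $2\gamma$ in each class, and all classes but at most one have depth at most $\dep(\cH)-1$.

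Give each part $\cH$ the weight $\tau^{-\dep(\cH)}\ge1$. Processing one node multiplies the total weight by at most $1+3\tau/\gamma$. Thus $N_\gamma\le\tau^{-\dep(\cF)}(1+3\tau/\gamma)^m$, and Lemma \ref{lem:depth} gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rep}]
Let $S=(u_i)$ and $S'=(u_i')$ be independent uniform lists of length $k$, and put
\[
W=\sup_{\bv f\in\cF}\big(\norm{\bv f}_{S'}^2-96\norm{\bv f}_S^2\big).
\]
Condition on the $k$ unordered pairs $\{u_i,u_i'\}$, and let $U$ be their union, so that we may take $m=2k$. The orders within the pairs are independent and uniform. For a fixed set $A\subseteq U$ let
\[
X(A)=\#\{i:u_i'\in A\}-2\,\#\{i:u_i\in A\}.
\]
Then $\E e^{X(A)/4}\le1$, since each pair contributes a factor $1$, $e^{-1/4}$, or $(e^{1/4}+e^{-1/2})/2<1$.

We use the scales $\gamma_j=2^{-j}$ for $2\le j\le\lceil\log_4(1/\tau)\rceil$. There are at most $\log(1/\tau)$ of them. To each part $\cH$ given by Lemma \ref{lem:cover} at scale $\gamma_j$, associate the set $A$ of nodes of $U$ at which some member of $\cH$ has absolute value at least $3\gamma_j$. Every member of $\cH$ has absolute value at least $\gamma_j$ on $A$. Let $X_j$ be the maximum of $X(A)$ over these sets. Then $\E e^{X_j/4}\le N_{\gamma_j}$, and every $\bv f\in\cF$ satisfies
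\begin{equation}\label{eq:level}
\#\{i:|f(u_i')|\ge3\gamma_j\}\le X_j+2\,\#\{i:|f(u_i)|\ge\gamma_j\}.
\end{equation}
For $|y|\le1$ we have
\[
y^2\le9\tau+36\sum_j\gamma_j^2\,\bv 1[|y|\ge3\gamma_j]\qquad\text{and}\qquad\sum_j\gamma_j^2\,\bv 1[|y|\ge\gamma_j]\le\tfrac43y^2 .
\]
For the first inequality, the least $j$ with $|y|\ge3\gamma_j$ has $|y|\le6\gamma_j$, and $y^2\le9\tau$ if there is no such $j$. The second is a geometric series. Together with \eqref{eq:level} they give $k(W-9\tau)\le36\sum_j\gamma_j^2X_j$.

Since $\sum_j\gamma_j^2\le1$ and $\sum_j\gamma_j\le1/2$, H\"older's inequality, Lemma \ref{lem:cover} and \eqref{eq:k} yield
\[
\log\E\exp\Big(\frac{k(W-9\tau)}{144}\Big)\le\sum_j\gamma_j^2\log N_{\gamma_j}\le100\Lambda\log^2(1/\tau)+3\tau k\le4\tau k-\log(2/\delta).
\]
The bound does not depend on the pairs, so we may remove the conditioning. By Jensen's inequality it remains true when $W$ is replaced by either of
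\[
\sup_{\bv f}\big(\norm{\bv f}_V^2-96\norm{\bv f}_S^2\big)\le\E[W\mid S],\qquad
\sup_{\bv f}\big(\norm{\bv f}_{S'}^2-96\norm{\bv f}_V^2\big)\le\E[W\mid S'].
\]
By Markov's inequality, each supremum exceeds $(9+4\cdot144)\tau=585\tau$ with probability at most $\delta/2$. As $S$ and $S'$ have the same distribution, the proposition follows.
\end{proof}

\subsection{Covariance Estimation Algorithm}

Algorithm \ref{alg:sdp} fits the observed entries while requiring positive semidefiniteness on the whole graph. This requirement is what constrains the distances that $S$ misses. The feasible set is compact, and the optimization is a semidefinite program in $D+1$ unknowns.

\begin{algorithm}[h]
\textbf{Input:} a graph $G$, an integer $k$, and access to $\bv x^{(1)},\dots,\bv x^{(n)}\sim\mathcal N(\bv 0,\bSigma)$.\\
Draw a list $S$ of $k$ independent uniform nodes.\\
Form the $k\times k$ matrix $\hat\bSigma=\frac1n\sum_{l=1}^n\bv x_S^{(l)}(\bv x_S^{(l)})^T$.\\
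Find $\tilde{\bv a}$ minimizing $\norm{\bSigma(\tilde{\bv a})_S-\hat\bSigma}_2$ subject to $\bSigma(\tilde{\bv a})\succeq0$ and $\tilde a_0\le2\hat\bSigma_{1,1}$.\\
\textbf{Output:} $\tilde\bSigma=\bSigma(\tilde{\bv a})$.
\caption{Covariance Estimation from Random Nodes}\label{alg:sdp}
\end{algorithm}

\subsection{Sample Complexity Bound}

\begin{theorem}[Algorithm \ref{alg:sdp} Sample Complexity Bound]\label{thm:upper}
Let $G$ have diameter $D$, let $r\ge1$, and let $\epsilon,\delta\in(0,1/2]$. For every $\bSigma\in\cC_G(r)$, Algorithm \ref{alg:sdp} achieves \eqref{eq:goal} with probability at least $1-\delta$ using
\[
k=O\Big(\frac r{\epsilon^2}\Big(\log\frac{Dr}\epsilon\,\log^2\frac r\epsilon+\log\frac1\delta\Big)\Big),\qquad n=O\Big(\frac{r+\log(1/\delta)}{\epsilon^2}\Big).
\]
\end{theorem}

\begin{proof}
The case $\bSigma=0$ is trivial, so let $\bSigma=\bSigma(\bv a)\ne0$. Put $\lambda=\norm{\bSigma}_2/d$, $\eta=10^{-6}\epsilon$ and $\tau=\eta^2/r$. The effective rank bound says that $a_0\le r\lambda$, so $\tau a_0\le\eta^2\lambda$. By Proposition \ref{prop:rep}, $S$ is $\tau$-representative with probability at least $1-\delta/3$. Fix such an $S$.

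We first restate this property for matrices. Suppose that $\bPhi\bPhi^T\in\cC_G$ has diagonal at most $b$. For each unit vector $\bv z$ we have $\bPhi\bv z\bv z^T\bPhi^T\preceq\bPhi\bPhi^T$, and so $\bPhi\bv z/\sqrt b\in\cF$. Let $\bv A=\bPhi/\sqrt d$, and let $\bv B$ consist of the rows of $\bPhi/\sqrt k$ listed in $S$. Then
\begin{equation}\label{eq:loewner}
\bv A^T\bv A\preceq600(\bv B^T\bv B+\tau b\bv I),\qquad\bv B^T\bv B\preceq600(\bv A^T\bv A+\tau b\bv I).
\end{equation}

Next we bound the error on $S$. Taking $\bPhi=\bSigma^{1/2}$ and $b=a_0$ in the second inequality gives $\norm{\bSigma_S}_2\le1200\lambda k$. Also $\Tr\bSigma_S=a_0k\le r\lambda k$. Apply Fact \ref{fact:kl} to $\bSigma_S$ and, separately, to its first diagonal entry. For the stated $n$, with probability at least $1-2\delta/3$,
\[
\norm{\hat\bSigma-\bSigma_S}_2\le\eta\lambda k\qquad\text{and}\qquad a_0/2\le\hat\bSigma_{1,1}\le2a_0 .
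\]
On this event $\bv a$ is feasible in Algorithm \ref{alg:sdp}. Thus $\bv E=\tilde\bSigma-\bSigma$ satisfies $\norm{\bv E_S}_2\le2\eta\lambda k$, and $\tilde a_0\le4a_0$.

Finally we pass from $S$ to the whole graph. Take $\bPhi=[\tilde\bSigma^{1/2},\ \bSigma^{1/2}]$ and $\bv Z=\mathrm{diag}(\bv I,-\bv I)$. Then $\bPhi\bPhi^T=\tilde\bSigma+\bSigma\in\cC_G$ has diagonal at most $b=5a_0$. Although $\bPhi$ depends on $S$ and on the data, \eqref{eq:loewner} applies, since it holds for all admissible $\bPhi$ at once. We have
\[
\bv A\bv Z\bv A^T=\frac{\bv E}d,\qquad\bv B\bv Z\bv B^T=\frac{\bv E_S}k,\qquad\norm{\bv B}_2^2=\frac{\norm{2\bSigma_S+\bv E_S}_2}k\le2402\lambda,\qquad\tau b\le5\eta^2\lambda .
\]
Let $\bv H$ be $\bv B$ stacked on top of $\sqrt{\tau b}\,\bv I$. The first inequality in \eqref{eq:loewner} reads $\bv A^T\bv A\preceq600\bv H^T\bv H$, so $\bv A=\sqrt{600}\,\bv C\bv H$ for some $\bv C$ with $\norm{\bv C}_2\le1$. Bounding the four blocks of $\bv H\bv Z\bv H^T$ separately,
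\begin{align*}
\frac{\norm{\bv E}_2}d\le600\norm{\bv H\bv Z\bv H^T}_2
&\le600\big(\norm{\bv B\bv Z\bv B^T}_2+2\sqrt{\tau b}\,\norm{\bv B}_2+\tau b\big)\\
&\le600(2+220+5)\eta\lambda\le\epsilon\lambda .\qedhere
\end{align*}
\end{proof}

\begin{remark}
Being representative is a property of $G$ and $S$ alone. So the sensors can be placed once, and the same placement then works for every $\bSigma\in\cC_G(r)$.
\end{remark}

\section{Lower Bounds}\label{sec:lower}

We now prove Theorem \ref{thm:introlower}. Both hard instances are trees of the same kind, and both reduce estimation to recovering hidden signs. Throughout this section, $r\ge2$ and $0<\epsilon\le10^{-5}$.

\subsection{Trees with Clusters of Leaves}

Start from a tree of maximum degree at most $3$, the \emph{skeleton}. Form $G$ by attaching to some skeleton nodes one nonempty set of new leaves each, called a \emph{cluster}. A skeleton node $v$ has \emph{type} $(v,0)$, and each leaf in the cluster at $v$ has type $(v,1)$. Define a matrix indexed by types by
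\[
\bv Q(\bv a)_{(v,i),(v',i')}=a_{\dist(v,v')+i+i'} .
\]
Let $\bv P$ be the $0/1$ matrix whose row $u$ marks the type of $u$, so that $\norm{\bv P}_2^2$ is the largest cluster size. Let $\bv\Pi$ be the diagonal projection onto the cluster leaves. Comparing entries gives
\begin{equation}\label{eq:types}
\bSigma(\bv a)=\bv P\bv Q(\bv a)\bv P^T+(a_0-a_2)\bv\Pi .
\end{equation}
Our hard matrices have the form
\[
\bSigma^+(\bv a)=\bSigma(\bv a)+\frac{52}r\bv J,
\]
where $\bv a$ is obtained by adding a sequence to $\bv b=(25,0,1,0,\dots,0)$.

\begin{lemma}\label{lem:base}
We have $\frac12\bv I\preceq\bv Q(\bv b)\preceq34\bv I$, and the block of $\bv Q(\bv b)$ indexed by clusters is $\bv I$. Moreover, if $\bv Q(\bv a)\succeq0$ and $a_2\le a_0\le26$, then $\bSigma(\bv a)\succeq 0$ and $\bSigma^+(\bv a)\in\cC_G(r)$.
\end{lemma}

\begin{proof}
With the skeleton types first,
\[
\bv Q(\bv b)=\begin{pmatrix}25\bv I+\bv T_2&\bv T_1\\\bv T_1^T&\bv I\end{pmatrix}.
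\]
Here $\bv T_2$ marks skeleton pairs at distance two, and $\bv T_1$ is a submatrix of the adjacency matrix of the skeleton. The degree bound gives $\norm{\bv T_2}_2\le6$ and $\norm{\bv T_1}_2\le3$, so $\norm{\bv Q(\bv b)}_2\le34$. The quadratic form at $(\bv y,\bv z)$ is at least
\[
19\norm{\bv y}_2^2-6\norm{\bv y}_2\norm{\bv z}_2+\norm{\bv z}_2^2\ge\norm{\bv y}_2^2+\tfrac12\norm{\bv z}_2^2 .
\]
For the last claim, \eqref{eq:types} gives $\bSigma(\bv a)\succeq0$. So $\bSigma^+(\bv a)$ has norm at least $52d/r$ and trace at most $(26+52/r)d$. The ratio is at most $r/2+1\le r$.
\end{proof}

\begin{lemma}\label{lem:decode}
Let $\bv v_0,\bv v_1,\dots,\bv v_m$ be orthonormal, let $\sigma\in\{\pm1\}^m$, and suppose that $\sigma_j(\bv v_j^T\bSigma\bv v_0-\beta)\ge\zeta>0$ for all $j\in[m]$. Then the signs $\hat\sigma_j=\mathrm{sign}(\bv v_j^T\tilde\bSigma\bv v_0-\beta)$, with ties broken as $+1$, differ from $\sigma$ in at most $\norm{\tilde\bSigma-\bSigma}_2^2/\zeta^2$ coordinates.
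\end{lemma}

\begin{proof}
Each wrong coordinate has $|\bv v_j^T(\tilde\bSigma-\bSigma)\bv v_0|\ge\zeta$. The squares of these numbers sum to at most $\norm{(\tilde\bSigma-\bSigma)\bv v_0}_2^2$.
\end{proof}

\subsection{Entry Sample Complexity}

\begin{theorem}[Entry Sample Complexity Lower Bound]\label{thm:esc}
Let $\Gamma=r/\epsilon^2$ and $D\ge C\Gamma^2$, where $C$ is a sufficiently large absolute constant. There is a tree $G$ with diameter $D$ and at most $D^2$ nodes such that any algorithm achieving \eqref{eq:goal} with probability at least $1/2$ for every $\bSigma\in\cC_G(r)$ has ESC
\[
k=\Omega\Big(\Gamma\cdot\frac{\log^2(D/\Gamma^2)}{\log D}\Big).
\]
This holds even if the algorithm is given $\bSigma_S$ exactly.
\end{theorem}

An algorithm that knows $\bSigma_S$ can simulate any number of samples, so it is enough to prove the bound for such algorithms.

\begin{proof}
Put $q=\lfloor10^{-10}/\epsilon^2\rfloor\ge1$ and $L=q\lfloor r\rfloor=\Theta(\Gamma)$. Let $t$ be the largest integer with $100^{t+3}L^2\le D$. For large $C$ we have $t\ge14$ and $t=\Theta(\log(D/\Gamma^2))$. Set
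\[
M=Lt,\qquad h=4^{t+3},\qquad N=2000\cdot9^tM^2,\qquad k_0=\Big\lfloor\frac{Mt}{40\log D}\Big\rfloor .
\]
Since $36^tt^2\le100^t$, we have $hN\le D-2$. Also $k_0\le M$. We will show that $k_0$ entries do not suffice, which proves the theorem.

\medskip\noindent\textbf{Step 1: Choosing positions.}
Split $[M]$ into $L$ groups $I_1,\dots,I_L$ of size $t$. Let $\cW_g$ be the set of $3^t$ vectors in $\{-1,0,1\}^M$ supported on $I_g$. With the convention $\bv e_0=\bv 0$, let $\mathcal P=\{\bv e_i-\bv e_{i'}:0\le i,i'\le M\}$.

Given positions $\bv p\in[N]^M$, call group $g$ \emph{clean} if
\[
\langle\bv w,\bv p\rangle\ne\langle\bv w',\bv p\rangle\qquad\text{for all }\bv w\in\cW_g,\ \bv w'\in\cW_g\cup\mathcal P\text{ with }\bv w\ne\bv w'.
\]
For $\bv y\in\{0,\dots,D-1\}^{k_0}$, let
\[
Z(\bv y)=\big\{|y_i-y_j|+l:\ i,j\in[k_0],\ l\in\{-1,0,1,2\}\big\}.
\]
Call $\bv w\in\bigcup_g\cW_g$ \emph{visible from} $\bv y$ if $\langle\bv w,\bv p\rangle\in Z(\bv y)$. We claim that some $\bv p$ has both of the following properties.
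\begin{enumerate}
\item[(i)] At least $L/2$ groups are clean.
\item[(ii)] For every $\bv y$, the vectors visible from $\bv y$ span a space of dimension less than $M/40$.
\end{enumerate}
Choose $\bv p$ uniformly at random. Any $R$ linearly independent linear forms in $\bv p$ take prescribed values with probability at most $N^{-R}$. To see this, pick an invertible $R\times R$ minor and condition on the other coordinates.

The case $R=1$ shows that a given group fails to be clean with probability at most $3^t(3^t+(M+1)^2)/N\le1/400$. By Markov's inequality, (i) fails with probability at most $1/200$.

For (ii), take $R=\lceil M/40\rceil$ and use a union bound over $\bv y$ and over independent sets of $R$ vectors. As $|Z(\bv y)|\le4M^2$, the failure probability is at most
\[
D^{k_0}\binom{L3^t}R\Big(\frac{4M^2}N\Big)^R\le D^{k_0}\Big(40e\,3^t\cdot\frac{4}{2000\cdot9^t}\Big)^R\le D^{k_0}\Big(\frac{3^{-t}}4\Big)^R\le\frac14,
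\]
where the last step uses $D^{k_0}\le e^{Mt/40}\le3^{tR}$. This proves the claim. Fix such a $\bv p$ and put $p_0=0$. Taking $\bv w=\bv 0$ in a clean group shows that $p_0,\dots,p_M$ are distinct.

\medskip\noindent\textbf{Step 2: The tree and the matrices.}
The skeleton is the path on $0,1,\dots,D-1$. Attach a cluster of $\omega=qtD$ leaves at node $0$, and a cluster of $D$ leaves at node $hp_i$ for each $i\in[M]$. The diameter is $D$. The number of nodes is $d=D+\omega+MD$, which is at most $D^2$. Since $MD=\lfloor r\rfloor\omega$, we also have $d\le2r\omega$.

For a clean group $g$ and signs $\sigma\in\{\pm1\}^{I_g}$, consider the Riesz product
\[
F(\theta)=\prod_{i\in I_g}\big(1+\sigma_i\cos(p_i\theta)\big)=\sum_{z\in\mathbb Z}c_ze^{\mathrm{i}z\theta}\ \ge0 .
\]
Because $g$ is clean,
\begin{equation}\label{eq:riesz}
c_{\langle\bv w,\bv p\rangle}=\prod_{i:\,w_i\ne0}\frac{\sigma_i}2\quad\text{for }\bv w\in\cW_g,\qquad c_z=0\quad\text{for all other }z .
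\end{equation}
In particular $c_0=1$, $c_{-z}=c_z$, $|c_z|\le1$ and $\sum_z|c_z|=2^t$. Stretch this sequence by linear interpolation:
\[
\phi_{hz+l}=(1-l/h)\,c_z+(l/h)\,c_{z+1}\qquad(z\in\mathbb Z,\ 0\le l<h).
\]
Let $a_s=b_s+\phi_s$ for $0\le s\le D$, and let $\bSigma_{g,\sigma}=\bSigma^+(\bv a)$.

\medskip\noindent\textbf{Step 3: $\bSigma_{g,\sigma}$ lies in $\cC_G(r)$.}
Write $\bv Q(\bv a)=\bv Q(\bv b)+\bv Q^0+\bv Q^1$, where
\[
\bv Q^0_{(v,i),(v',i')}=\phi_{|v-v'|},\qquad\bv Q^1_{(v,i),(v',i')}=\phi_{|v-v'|+i+i'}-\phi_{|v-v'|}.
\]
The $\phi_s$ are the Fourier coefficients of the product of $F(h\theta)$ with the Fej\'er kernel $\sum_{|s|<h}(1-|s|/h)e^{\mathrm{i}s\theta}$. Both factors are nonnegative. So by Fact \ref{fact:ct}, $\bv Q^0$ is a positive semidefinite Toeplitz matrix with some rows and columns repeated, and $\bv Q^0\succeq0$.

To bound $\bv Q^1$, note that $\phi_{s+1}-\phi_s=(c_{z+1}-c_z)/h$ for $z=\lfloor s/h\rfloor$, and that $\sum_{z\ge0}|c_{z+1}-c_z|\le2^t$. We consider its blocks in turn.
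\begin{itemize}
\item The skeleton--skeleton block is zero.
\item The cluster--skeleton block has absolute row sums at most $2^{t+1}$. The clusters sit at distinct multiples of $h$, so each value of $z$ occurs at most twice in a column, and the absolute column sums are at most $2^{t+1}/h$. By Schur's test, this block has norm at most $2^{t+1}/\sqrt h=1/4$.
\item The cluster--cluster block has entries $2(c_{z+1}-c_z)/h$ with $z=|p_i-p_{i'}|$. Its absolute row sums, and hence its norm, are at most $2^{t+2}/h\le1/4$.
\end{itemize}
Thus $\norm{\bv Q^1}_2\le1/2$, and $\bv Q(\bv a)\succeq0$ because $\bv Q(\bv b)\succeq\frac12\bv I$. Also $a_0=26$ and $0\le a_2\le2$. Lemma \ref{lem:base} gives $\bSigma_{g,\sigma}\in\cC_G(r)$.

\medskip\noindent\textbf{Step 4: A successful estimate reveals most signs.}
We first show that $\norm{\bSigma_{g,\sigma}}_2\le110\omega$. Since $\bSigma(\bv a)\succeq0$, its norm is at most the sum of the norms of its skeleton block and its block of cluster leaves. The former is at most its trace $26D\le2\omega$.

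For the latter we use \eqref{eq:types}. The terms coming from $\bv Q(\bv b)$, $\bv Q^1$ and $\bv\Pi$ contribute at most $\omega$, $\omega/2$ and $26$. The term coming from $\bv Q^0$ has entry $c_{p_i-p_{i'}}$ between leaves in clusters $i$ and $i'$. As $g$ is clean, this vanishes unless $\bv e_i-\bv e_{i'}\in\cW_g$, that is, unless $i=i'$ or $i,i'\in I_g\cup\{0\}$. So this term is block diagonal, with entries bounded by $1$ and blocks of size at most $\omega+tD\le2\omega$. Altogether the leaf block has norm at most $4\omega$. Finally $\norm{(52/r)\bv J}_2=52d/r\le104\omega$, and the three bounds add up to $110\omega$.

Let $\bv v_i$ be the indicator of cluster $i$, scaled to unit length. For $i\in I_g$,
\[
\bv v_i^T\bSigma_{g,\sigma}\bv v_0=\sqrt{\omega D}\,\big(\phi_{hp_i+2}+52/r\big),\qquad|\phi_{hp_i+2}-\sigma_i/2|\le4/h\le1/4 .
\]
Apply Lemma \ref{lem:decode} with $\beta=52\sqrt{\omega D}/r$ and $\zeta=\sqrt{\omega D}/4$. Given $g$, each output $\tilde\bSigma$ determines signs $\hat\sigma$. If the output succeeds on $\bSigma_{g,\sigma}$, then the number of wrong signs is at most
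\begin{equation}\label{eq:errors}
\frac{(110\epsilon\omega)^2}{\omega D/16}=193600\,\epsilon^2qt\le t/8 .
\end{equation}

\medskip\noindent\textbf{Step 5: $k_0$ entries reveal too few signs.}
Choose $g$ uniformly among the clean groups, and choose $\sigma$ uniformly. By fixing its random coins, we may assume that the algorithm is deterministic. Let $S=(u_1,\dots,u_{k_0})$ be its list.

Let $\pi_i$ be the skeleton node that equals $u_i$ or to which the cluster leaf $u_i$ is attached, and put $y_i=\lfloor\pi_i/h\rfloor$. Then
\[
h|y_i-y_j|-h+1\le\dist(u_i,u_j)\le h|y_i-y_j|+h+1 .
\]
So the observed matrix $(\bSigma_{g,\sigma})_S$ is determined by the coefficients $c_z$ with $z\in Z(\bv y)$. For fixed $g$, \eqref{eq:riesz} shows that it is determined by the parities $\prod_{i:w_i\ne0}\sigma_i$ of the visible vectors $\bv w\in\cW_g$. Let $\rho_g$ be the rank of these vectors over $\R$. Their rank modulo $2$ is no larger. Hence, as $\sigma$ varies, the algorithm sees at most $2^{\rho_g}$ different inputs.

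The groups are disjoint, so (ii) gives $\sum_g\rho_g<Lt/40$. Fewer than $L/10$ groups therefore have $\rho_g>t/4$, and by (i) we pick such a group with probability at most $1/5$.

For any other clean group, the algorithm has at most $2^{t/4}$ possible outputs. By \eqref{eq:errors}, a given output succeeds only if $\langle\sigma,\hat\sigma\rangle\ge3t/4$. By Fact \ref{fact:azuma} this has probability at most $e^{-9t/32}$. Since $t\ge14$, the overall success probability is at most
\[
\tfrac15+2^{t/4}e^{-9t/32}\le\tfrac15+\tfrac14<\tfrac12 .\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:all}
Let $k^*$ be the least ESC that, with enough samples, achieves \eqref{eq:goal} with probability $2/3$ over $\cC_G(r)$ for every graph $G$ of diameter $D\ge2$. Let $\Gamma=r/\epsilon^2$.
\begin{enumerate}
\item If $\Gamma\le D^{0.49}$, then $\Omega(\Gamma\log D)\le k^*\le O(\Gamma\log D\,\log^2\Gamma)$.
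\item If $\Gamma>D^{0.49}$, then $\Omega\big(\min\{\sqrt D,\Gamma\}/\log D\big)\le k^*\le O\big(\min\{\sqrt D,\Gamma\log^3\Gamma\}\big)$.
\end{enumerate}
\end{corollary}

\begin{proof}
The upper bounds come from Theorem \ref{thm:upper} and from the $O(\sqrt D)$ bound of \cite{MM}. The lower bounds are trivial for bounded $D$, so let $D$ be large. If $D\ge C\Gamma^2$, apply Theorem \ref{thm:esc}. Otherwise decrease $r$ and increase $\epsilon$, within $r\ge2$ and $\epsilon\le10^{-5}$, until $D=C\Gamma^2$. This only makes the problem easier, and Theorem \ref{thm:esc} then gives $k^*=\Omega(\sqrt D/\log D)$.
\end{proof}

\subsection{Vector Sample Complexity}

A matrix in $\cC_G$ has only $D+1$ parameters, so lower bounds for unstructured covariances do not carry over. On a path, for instance, $\tilde O(1/\epsilon^2)$ full samples suffice for every $r$ \cite{ELMM}. We show that on other trees the VSC of Theorem \ref{thm:upper} is optimal whenever $r\le D$.

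\begin{theorem}[Vector Sample Complexity Lower Bound]\label{thm:vsc}
For every $D\ge16$ there is a tree $G$ of diameter $D$ such that any algorithm achieving \eqref{eq:goal} with probability at least $2/3$ for every $\bSigma\in\cC_G(r)$ has VSC $n=\Omega(\min\{r,D\}/\epsilon^2)$, even if it reads all entries.
\end{theorem}

\begin{proof}
Let $m=2^\ell\ge2$ be the largest power of two with $m\le\min\{r,D/8\}$. The skeleton is a complete binary tree with $m$ tips, together with a path of $D-\ell-2$ edges starting at its root. Attach a cluster of $D$ leaves to each tip and to each of the last $m$ nodes of the path. Number the path clusters $1,\dots,m$ from the far end. The leaves of path cluster $j$ are at distance $s_j=D-j+1$ from the leaves of every tip cluster. The diameter is $D$, and $d\le3mD$.

For $\sigma\in\{\pm1\}^m$, obtain $\bv a^\sigma$ from $\bv b$ by setting entry $s_j$ to $\alpha\sigma_j$, where $\alpha=1000\epsilon/m$. Then
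\[
\bv Q_\sigma:=\bv Q(\bv a^\sigma)=\bv Q(\bv b)+\alpha\sum_j\sigma_j\bv R_j
\]
for $0/1$ matrices $\bv R_j$ with disjoint supports.

We claim that each $\bv R_j$ has at most $24m$ ones. A one at $((v,i),(v',i'))$ requires $\dist(v,v')\ge D-m-1>2\ell$. So one of $v,v'$ lies in the binary tree or among the next $m$ nodes of the path, and the other lies farther out on the path. There are at most $3m$ choices for the nearer node, $4$ for $(i,i')$ and $2$ for the order, and these determine the farther node. This proves the claim.

It follows that $\norm{\bv Q_\sigma-\bv Q(\bv b)}_F\le5m\alpha\le1/4$. By Lemma \ref{lem:base}, $\frac14\bv I\preceq\bv Q_\sigma\preceq35\bv I$ and $\bSigma_\sigma:=\bSigma^+(\bv a^\sigma)\in\cC_G(r)$. By \eqref{eq:types},
\[
\norm{\bSigma_\sigma}_2\le35D+24+52d/r\le200D .
\]
Let $\bv v_0$ be the unit indicator of the union of the tip clusters, and let $\bv v_j$ be that of path cluster $j$. Then $\bv v_j^T\bSigma_\sigma\bv v_0=D\sqrt m\,(\alpha\sigma_j+52/r)$. By Lemma \ref{lem:decode}, a successful output yields at most $(200\epsilon)^2/(m\alpha^2)=m/25$ wrong signs. So for every $\sigma$, the expected number of wrong signs is at most $m/25+m/3<2m/5$.

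By \eqref{eq:types}, a sample from $\mathcal N(\bv 0,\bSigma_\sigma)$ can be generated as $\bv P\bv z$, with $\bv z\sim\mathcal N(\bv 0,\bv Q_\sigma)$, plus independent noise whose law does not depend on $\sigma$. Let $\sigma,\sigma'$ differ in one coordinate, and let $\mu_i$ be the eigenvalues of $\bv Q_{\sigma'}^{-1/2}(\bv Q_\sigma-\bv Q_{\sigma'})\bv Q_{\sigma'}^{-1/2}$. Then
\[
\sum_i\mu_i^2\le16\cdot4\alpha^2\cdot24m\le1/4 .
\]
By data processing, and since $\mu-\log(1+\mu)\le\mu^2$ for $|\mu|\le1/2$,
\[
KL\big(\mathcal N(\bv 0,\bSigma_\sigma)^{\otimes n}\,\big\|\,\mathcal N(\bv 0,\bSigma_{\sigma'})^{\otimes n}\big)\le\frac n2\sum_i\big(\mu_i-\log(1+\mu_i)\big)\le768\,nm\alpha^2=O\Big(\frac{n\epsilon^2}m\Big).
\]
If this were at most $2/25$, Fact \ref{fact:assouad} would give a $\sigma$ with at least $2m/5$ wrong signs in expectation. Hence $n=\Omega(m/\epsilon^2)$.
\end{proof}

\section{Conclusion and Future Work}

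For shortest path covariance matrices of effective rank $r$, the quantity $r/\epsilon^2$ governs both sample complexities. While it is well below $\sqrt D$, it is the worst-case number of samples, about $\log D$ times as many random sensors are necessary and sufficient, and there is essentially no tradeoff between the two. Beyond $\sqrt D$, sparse rulers use a nearly optimal number of sensors. Several questions remain.

\begin{enumerate}
\item Our entry bounds differ by a factor $\log^2(r/\epsilon)$ in the main regime. The same squared logarithm appears in the restricted isometry bound of \cite{HR}. It might be avoided by asking for a placement that works for each $\bSigma$ with high probability, rather than for all $\bSigma$ at once. Theorem \ref{thm:esc} already holds under this weaker requirement.
\item Near $r/\epsilon^2=\sqrt D$, Theorem \ref{thm:esc} is a factor $\log D$ below the size of a ruler. In the additive basis problem of Erd\H{o}s and Newman, a nearly logarithmic saving at this threshold really occurs \cite{ABS}. We do not know whether it occurs here.
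\item Theorem \ref{thm:upper} applies to matrices of rank $r$, but our hard instances only have small effective rank, so we do not claim optimality for exact rank. Our entry lower bound also assumes, as in \cite{MM}, that the nodes are chosen before any data are seen. It would be interesting to know whether adaptive placement removes the multiplicative $\log D$.
\end{enumerate}

\begin{thebibliography}{ELMM20}

\bibitem[ABS09]{ABS} N.~Alon, B.~Bukh, and B.~Sudakov. Discrete Kakeya-type problems and small bases. \emph{Israel J. Math.}, 174, 2009.

\bibitem[CMR10]{CMR} C.~Cortes, M.~Mohri, and A.~Rostamizadeh. Generalization bounds for learning kernels. In \emph{ICML}, 2010.

\bibitem[ELMM20]{ELMM} Y.~C. Eldar, J.~Li, C.~Musco, and C.~Musco. Sample efficient Toeplitz covariance estimation. In \emph{SODA}, 2020. arXiv:1905.05643.

\bibitem[EN77]{EN} P.~Erd\H{o}s and D.~J. Newman. Bases for sets of integers. \emph{J. Number Theory}, 9:420--425, 1977.

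\bibitem[GS58]{GS} U.~Grenander and G.~Szeg\H{o}. \emph{Toeplitz Forms and Their Applications}. University of California Press, 1958.

\bibitem[Hoe63]{Hoe} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem[HR16]{HR} I.~Haviv and O.~Regev. The restricted isometry property of subsampled Fourier matrices. In \emph{SODA}, 2016.

\bibitem[KL17]{KL} V.~Koltchinskii and K.~Lounici. Concentration inequalities and moment bounds for sample covariance operators. \emph{Bernoulli}, 23(1):110--133, 2017.

\bibitem[Lit88]{Lit} N.~Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. \emph{Machine Learning}, 2:285--318, 1988.

\bibitem[LLMM20]{LLMM} H.~Lawrence, J.~Li, C.~Musco, and C.~Musco. Low-rank Toeplitz matrix estimation via random ultra-sparse rulers. In \emph{ICASSP}, 2020. arXiv:1911.08015.

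\bibitem[MM20]{MM} R.~K. Maity and C.~Musco. Estimation of shortest path covariance matrices. arXiv:2011.09986, 2020.

\bibitem[MS24]{MS} C.~Musco and K.~Sheth. Sublinear time low-rank approximation of Toeplitz matrices. In \emph{SODA}, 2024. arXiv:2404.13757.

\bibitem[RST15]{RST} A.~Rakhlin, K.~Sridharan, and A.~Tewari. Sequential complexities and uniform martingale laws of large numbers. \emph{Probab. Theory Related Fields}, 161:111--153, 2015.

\bibitem[RV07]{RV} M.~Rudelson and R.~Vershynin. Sampling from large matrices: an approach through geometric functional analysis. \emph{J. ACM}, 54(4), 2007.

\bibitem[SST10]{SST} N.~Srebro, K.~Sridharan, and A.~Tewari. Smoothness, low noise and fast rates. In \emph{NIPS}, 2010.

\bibitem[Tsy09]{Tsy} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[YC10]{YC} Y.~Ying and C.~Campbell. Rademacher chaos complexities for learning the kernel problem. \emph{Neural Computation}, 22(11), 2010.

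\bibitem[Zyg02]{Zyg} A.~Zygmund. \emph{Trigonometric Series}. Cambridge University Press, third edition, 2002.

\end{thebibliography}

\end{document}
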